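# Fractional packing with $O^*(\sqrt{n/\epsilon})$ separable convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Iyengar showed that an $\epsilon$-optimal solution of a fractional packing problem over a convex set $Q$ can be found by solving $O^*(\epsilon^{-1}\sqrt{Kn})$ separable convex quadratic programs. Here there are $m$ packing rows, $n$ variables, and at most $K$ non-zeros per row. Let $d=\min\{m,n\}$, and assume that subproblems are solved exactly. We show that $O^*(\sqrt{d/\epsilon})$ separable *piecewise-quadratic* programs suffice, for every $K$. With purely quadratic programs, the same algorithm needs $O^*((Kd)^{1/3}\epsilon^{-2/3})$. The work between subproblems is nearly linear, unless $\epsilon$ is so small that these bounds exceed $d$, where a classical cutting-plane method takes over.

We also prove lower bounds for deterministic algorithms. Up to logarithmic factors, the first bound is optimal in $d$ for fixed $\epsilon$, even if all differentiable separable convex objectives are allowed. The second is optimal for quadratic programs jointly in $Kd$ and $\epsilon$, when $Kd\ge1/\epsilon$.

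## 1 Packing problems

Suppose that a flow must be routed through a directed network whose arcs draw on $m$ shared resources. A unit of flow on arc $j$ uses a fraction $a_{ij}\ge0$ of resource $i$. To spread the usage evenly, one solves
$$\min\Big\{\max_{i}\sum_j a_{ij}x_j\ :\ x\text{ is a nonnegative flow meeting the demands}\Big\}.$$
In the maximum concurrent flow problem, the network consists of one copy of a graph per commodity, and the copies of an edge share its capacity. In general, the network does not fall apart into pieces in this way.

More abstractly, let $A=[a_1,\dots,a_m]^T\in\mathbf R_+^{m\times n}$ have no zero row or column, and let $Q\subseteq\mathbf R^n_+$ be nonempty, closed and convex. The packing problem $\mathrm{Pack}(A,Q)$ is
$$\lambda^*=\min_{x\in Q}\lambda(x),\qquad \lambda(x)=\max_{1\le i\le m}a_i^Tx .$$
We call $a_i^Tx$ the *load* of row $i$. A point $x\in Q$ is *$\epsilon$-optimal* if $\lambda(x)\le(1+\epsilon)\lambda^*$.

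A *decomposition method* reaches $Q$ only by minimizing simple functions over it, possibly with upper bounds on the variables. Following [2], we use the sets
$$Q(\lambda)=\{x\in Q:\ a_{ij}x_j\le\lambda\ \text{ for all } i,j\},\qquad 0<\lambda\le\infty .$$
A *call* specifies $\lambda$ and a separable convex function $\sum_j\phi_j(x_j)$. It returns an exact minimizer over $Q(\lambda)$, or reports that this set is empty. We speak of linear, quadratic and piecewise-quadratic calls, each class containing the previous one. In the network example, a call is a single-commodity convex-cost flow problem. Our subject is the number of calls needed.

### 1.1 Modern results

Let $K$ be the largest number of non-zeros in a row of $A$, and let $d=\min\{m,n\}$.

Exponential potential methods [9, 17, 8] use a number of linear calls proportional to $\epsilon^{-2}$. Klein and Young [11] proved that this is unavoidable for linear optimization over $Q$ when the dimensions are large. In low dimension, cutting-plane methods applied to the dual need only $O^*(d)$ linear calls, with much heavier computation between them.

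Using Nesterov's smoothing [16], Bienstock and Iyengar [2] obtained a bound of $O(\epsilon^{-1}\sqrt{Kn\log m})$ quadratic calls for 0/1 matrices. Sherman's area convexity [18] leads to $O^*(K/\epsilon)$ iterations. See Boob, Sawlani and Wang [3] for explicit linear programs, and Chen, Graur and Sidford [4] for general constraint sets.

More is known for special $Q$. If $Q$ is a product of blocks, as in concurrent flow, then $O^*(m^{o(1)}/\epsilon)$ separable convex programs per block suffice [4]. If $Q$ is a simplex, Diakonikolas and Kornowski [6] need $O^*(1/\epsilon)$ matrix-vector products. They also describe concurrent work on both cases.

The exponent $2/3$ has appeared in two related settings. Building on the width reduction of Christiano et al. [5], Ene and Vladu [7] solve $\ell_\infty$ regression over an affine space with $O^*(m^{1/3}\epsilon^{-2/3}+\epsilon^{-2})$ weighted least-squares problems. Very recently, Martínez-Rubio et al. [14] and Loginov et al. [13] obtained the rate $O^*(T^{-3})$ after $T$ gradient evaluations for Euclidean-smooth convex functions on an $\ell_1$ ball.

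### 1.2 New results

For every $A$ and $Q$ as above and every $\epsilon\in(0,1]$, we compute an $\epsilon$-optimal solution with
$$O^*\big(\min\{d,\ (Kd)^{1/3}\epsilon^{-2/3},\ K/\epsilon\}\big)\quad\text{quadratic calls,}\tag{1}$$
or with
$$O^*\big(\min\{d,\ \sqrt{d/\epsilon},\ K/\epsilon\}\big)\quad\text{piecewise-quadratic calls.}\tag{2}$$
The outer terms are the known bounds, and our algorithm supplies the middle ones. The objectives behind the middle term of (2) are sums of one-variable functions that are quadratic up to a breakpoint and linear after it.

For deterministic algorithms we prove three lower bounds.

* For fixed $\epsilon$, one needs $\Omega(\min\{m,(Km)^{1/3},K\})$ quadratic calls.
* For fixed $\epsilon$, one needs $\Omega(\min\{\sqrt m,K\})$ calls even with arbitrary differentiable separable convex objectives.
* On instances with $Kd\le M$, one needs $\Omega(\min\{M,M^{1/3}\epsilon^{-2/3}\})$ quadratic calls.

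Thus, for fixed $\epsilon$, both (1) and (2) are tight as functions of $m$ and $K$, up to logarithmic factors. In addition, (1) is tight as a function of $Kd$ and $\epsilon$. We do not determine whether the exponent of $\epsilon$ in (2) is optimal, and we prove no lower bound for randomized algorithms.

Section 2 gives the algorithm and Section 3 the lower bounds. Three auxiliary lemmas are proved in the Appendix.

### 1.3 Comparison with previous results

Up to logarithms, (2) improves on the bound of [2] by a factor of at least $\sqrt{K/\epsilon}$. Bound (1) uses the same class of subproblems as [2] and is at most the $2/3$ power of the bound proved there.

The exponent in (1) can also be reached by another route. If the rate of [13, 14] is applied to the smoothed dual, it gives the same count for estimating $\lambda^*$, at least when the rows have disjoint supports. That approach tracks a center, such as the Steiner point, of a nested sequence of convex sets. For quadratic calls, our contributions are therefore an elementary algorithm with nearly linear work per call, and the lower bounds.

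Bound (2) is smaller than all of these counts whenever $1/\epsilon\ll d\ll K^2/\epsilon$. For example, take a dense $n\times n$ matrix and fixed $\epsilon$. The bound of [2], area convexity and cutting planes all give $O^*(n)$ calls. Bound (1) gives $O^*(n^{2/3})$, and (2) gives $O^*(n^{1/2})$. By our first lower bound, no deterministic method attains (2) with purely quadratic calls.

For products of blocks, the bound of [4] is better than ours in high dimension, and we claim no faster algorithm for concurrent flow. Our second lower bound shows that, for deterministic methods, their nearly dimension-free count does not extend to general $Q$.

### 1.4 Notation

We write $S_i$ for the support of $a_i$, and $N$ for the number of non-zeros of $A$. The notation $O^*(\cdot)$ hides factors polylogarithmic in $m$, $n$ and $1/\epsilon$. Work is counted in real arithmetic operations, including $\exp$ and $\ln$. Scalar functions act on vectors coordinate by coordinate.

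## 2 Fractional packing problems $\mathrm{Pack}(A,Q)$

The algorithm has two levels. An outer search guesses the value $\lambda^*$, and an inner potential reduction method tests each guess.

### 2.1 Outer loop: Binary search

For $\lambda>0$ and $\delta\in(0,1]$, a procedure $\mathrm{Test}(\lambda,\delta)$ must either return $x\in Q$ with $\lambda(x)\le(1+\delta)\lambda$, or correctly declare that $\lambda^*>\lambda$. The following search is a variant of those in [9, 2].

> **Binary Search**
>
> Let $\hat x$ minimize $\sum_ia_i^Tx$ over $Q$. Set $\lambda_u\leftarrow\lambda(\hat x)$ and $\lambda_l\leftarrow\lambda_u/m$.
>
> While $\lambda_u>(1+\epsilon)\lambda_l$:
> 1. Set $\rho\leftarrow\lambda_u/\lambda_l$, $\ \lambda\leftarrow\rho^{1/3}\lambda_l$ and $\delta\leftarrow\min\{1,\rho^{1/3}-1\}$.
> 2. If $\mathrm{Test}(\lambda,\delta)$ returns $x$, set $\hat x\leftarrow x$ and $\lambda_u\leftarrow\rho^{2/3}\lambda_l$. Otherwise set $\lambda_l\leftarrow\lambda$.
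>
> Return $\hat x$.

Sections 2.2–2.4 prove our main theorem.

**Theorem 1.** *$\mathrm{Test}(\lambda,\delta)$ can be implemented deterministically, with $O(N\log 2K)$ operations per call, using either*

*(a) $O\big(\min\big\{(Kd)^{1/3}(\delta^{-1}\log 2m)^{2/3}+\delta^{-1}\sqrt K\log 2m,\ \ \delta^{-1}K\log 2m\big\}\big)$ quadratic calls, or*

*(b) $O\big(\sqrt{d/\delta}\,\log 2N+\delta^{-1}\log^3 2N\big)$ piecewise-quadratic calls.*

For very small $\delta$ we use a folklore consequence of the center-of-gravity method. A proof is in Appendix A.1.

**Lemma 2.** *If only calls are counted, $\mathrm{Test}(\lambda,\delta)$ can be implemented with $O(d\log(2/\delta))$ linear calls.*

**Corollary 3.** *An $\epsilon$-optimal solution of $\mathrm{Pack}(A,Q)$ can be computed deterministically within either of the bounds (1) and (2). Unless the minimum in the bound is attained by $d$, the remaining work is $O(N\log 2K)$ per call.*

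*Proof.* The initial point satisfies $\lambda(\hat x)\le\sum_ia_i^T\hat x\le m\lambda^*$. Each pass preserves $\lambda_l\le\lambda^*$ and $\lambda(\hat x)\le\lambda_u$, and multiplies $\ln\rho$ by $2/3$. In every pass $\ln\rho>\epsilon/2$, so $\delta\ge\min\{1,\frac13\ln\rho\}\ge\epsilon/6$. The search therefore makes $O^*(1)$ tests, each with $\delta\ge\epsilon/6$.

The quantity $(Kd)^{1/3}\epsilon^{-2/3}$ is a weighted geometric mean of $d$ and $\sqrt K/\epsilon$. If it is at most $d$, it dominates $\sqrt K/\epsilon$, and Theorem 1(a) gives (1). Otherwise we use the better of Lemma 2 and the $K/\epsilon$ bound. The same argument gives (2), because $\sqrt{d/\epsilon}$ is the geometric mean of $d$ and $1/\epsilon$. ∎

### 2.2 Inner loop: $\mathrm{Test}(\lambda,\delta)$

Rescale the variables and the matrix so that $\lambda=1$ and every column of $A$ has largest entry $1$. This preserves the type of each call, and now $Q(1)\subseteq[0,1]^n$. If $Q(1)$ is empty, then $\lambda^*>1$.

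The algorithm checks its output before returning it. So it is enough to show that it succeeds when some $x^*\in Q$ has $Ax^*\le\mathbf 1$. Fix such a point. Then $x^*\in Q(1)$, and $\sum_jx_j^*\le\sum_ia_i^Tx^*\le m$. Hence
$$\|x^*\|_2^2\le\|x^*\|_1\le d.\tag{3}$$

Let $\Delta_i$ be the probability simplex on $S_i\cup\{0\}$, where the index $0$ stands for unused capacity. The point $x^*$ divides the capacity of row $i$ according to the vector $\xi_i^*\in\Delta_i$ with
$$\xi^*_{ij}=a_{ij}x_j^*\quad(j\in S_i),\qquad \xi^*_{i0}=1-a_i^Tx^* .$$

#### 2.2.1 Potential reduction algorithm

Each row keeps a weight $u_i>0$ and an estimate $z_i\in\Delta_i$ of $\xi_i^*$. The subproblem charges for load and for deviating from these estimates. If its solution has a load above a threshold $\beta\ge1$, the iteration is *damped*, that is, taken with a step $\theta<1$. We also keep a point $v\in\mathbf R^n$, called the *guard*, whose purpose is to force a large drop in potential in every damped iteration.

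Both parts of Theorem 1 use the same scheme, with different choices of the following ingredients.

* A function $f(\xi,z)$, continuous and nondecreasing in $\xi$, with $f(z,z)=0$. It defines the convex penalty $q(\xi,z)=\int_z^\xi f(r,z)\,dr$.
* A strictly concave function $h$ on each $\Delta_i$, with $1\le h\le\bar h$. It defines
$$\Psi_i(G,u)=\max_{z\in\Delta_i}\{\langle G,z\rangle+uh(z)\}.$$
* An initial guard, a rule $v\mapsto v^+$ for updating it, and constants $W_0,\gamma>0$.

Put $B=W_0+\bar h$.

> **Algorithm PR**
>
> Set $G_i\leftarrow0$ and $u_i\leftarrow1/m$ for all $i$. Set $\Theta\leftarrow0$, and initialize $v$.
>
> While $\Theta<\beta\ln(mB)/\delta$ and at most $B/\gamma$ iterations have been damped:
> 1. Let $z_i$ attain $\Psi_i(G_i,u_i)$, and set $y_i\leftarrow u_ih(z_i)/\beta$.
> 2. With one call, find a minimizer $x$ over $Q(1)$ of
> $$\phi(x)=\sum_jq(x_j,v_j)+\sum_i\Big[y_i\,a_i^Tx+u_i\sum_{j\in S_i}q(a_{ij}x_j,z_{ij})\Big].$$
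> 3. Set $\xi_{ij}\leftarrow a_{ij}x_j$ for $j\in S_i$. Let $\xi_{i0}$ minimize $y_ir+u_iq(r,z_{i0})$ over $r\ge0$. Set $s_i\leftarrow\mathbf 1^T\xi_i-1$.
> 4. Set $\theta\leftarrow\beta/\max\{\beta,\lambda(x)\}$ and $\Theta\leftarrow\Theta+\theta$.
> 5. Set $G_i\leftarrow G_i+\theta u_if(\xi_i,z_i)$, then $u_i\leftarrow u_ie^{\theta s_i/\beta}$, and $v\leftarrow v^+$.
>
> Let $\bar x$ be the average of the points $x$, weighted by their steps $\theta$. Return $\bar x$ if $\lambda(\bar x)\le1+\delta$. Otherwise declare $\lambda^*>1$.

Since $y_i>0$, we have $0\le\xi_{i0}\le z_{i0}\le1$. Therefore
$$a_i^Tx-1\le s_i\le a_i^Tx,\qquad|\theta s_i/\beta|\le1.\tag{4}$$

The analysis uses four conditions. For the first three, fix an iteration and a row, and drop the index $i$. Write
$$f=f(\xi,z),\qquad E=\langle f,\xi-z\rangle,\qquad\tau=\theta s/\beta .$$
We require a constant $\Gamma$ and a function $V=V(z',z)\ge0$ such that, for every $z'\in\Delta$:

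**(C1)** $\ \langle G,z'\rangle+uh(z')\le\Psi(G,u)-uV$, and $|h(z')-h(z)|\le\Gamma\sqrt V$.

**(C2)** $\ \theta\langle f,z'-z\rangle\le\frac12V+\frac12\theta E$.

**(C3)** $\ (\bar h+2\Gamma^2)\tau^2\le\frac12\theta E$.

The last condition concerns the guard.

**(C4)** There is a function $W\ge0$, which may depend on $x^*$, such that $W(v)\le W_0$ initially and
$$W(v^+)\le W(v)+\theta\langle f(x,v),x-x^*\rangle-\gamma\cdot\mathbf 1[\theta<1].$$

Define the **potential function**
$$\Phi=W(v)+\sum_i\big[\Psi_i(G_i,u_i)-\langle G_i,\xi_i^*\rangle\big].$$
The next result is proved in Section 2.2.2.

**Theorem 4.** *Under (C1)–(C4), no iteration increases $\Phi$, and each damped iteration decreases it by at least $\gamma$.*

**Corollary 5.** *Under (C1)–(C4), Algorithm PR implements $\mathrm{Test}(1,\delta)$. It performs at most $B/\gamma+1$ damped iterations and at most $\beta\ln(mB)/\delta+1$ others.*

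*Proof.* The counts follow from the stopping rule. Initially $\Phi\le B$. Taking $z=\xi_i^*$ in the definition of $\Psi_i$ shows that $\Phi\ge\sum_iu_i>0$ at all times. By Theorem 4, at most $B/\gamma$ iterations are damped, so the loop ends with $\Theta\ge\beta\ln(mB)/\delta$. Also $u_i\le B$. Summing (4) over the iterations gives
$$\Theta\,(a_i^T\bar x-1)\le\sum\theta s_i=\beta\ln(mu_i)\le\beta\ln(mB).$$
Thus $\lambda(\bar x)\le1+\delta$. ∎

#### 2.2.2 Proof of Theorem 4

Fix a row, and let $G^+=G+\theta uf$ and $u^+=ue^\tau$. Since $|\tau|\le1$, we have $e^\tau-1\le\tau+\tau^2$ and $|e^\tau-1|\le2|\tau|$. Also $uh(z)\tau=\theta ys$. For any $z'\in\Delta$, the second part of (C1) gives
$$\begin{aligned}(u^+-u)h(z')&\le\theta ys+u\bar h\tau^2+2u|\tau|\Gamma\sqrt V\\&\le\theta ys+u(\bar h+2\Gamma^2)\tau^2+\tfrac12uV\\&\le\theta ys+\tfrac12\theta uE+\tfrac12uV,\end{aligned}$$
where the last step is (C3). By (C2),
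$$\theta u\langle f,z'\rangle\le\theta u\langle f,z\rangle+\tfrac12\theta uE+\tfrac12uV .$$
Add these two bounds to the first part of (C1). The terms in $V$ cancel, and $\langle f,z\rangle+E=\langle f,\xi\rangle$. Maximizing over $z'$ yields
$$\Psi(G^+,u^+)\le\Psi(G,u)+\theta u\langle f,\xi\rangle+\theta ys .$$
Since $s=\langle\mathbf 1,\xi-\xi^*\rangle$, this row's term in $\Phi$ increases by at most $\theta\langle y\mathbf 1+uf,\ \xi-\xi^*\rangle$.

Now sum over the rows and add (C4). The new potential $\Phi^+$ satisfies
$$\Phi^+-\Phi\le\theta\langle\nabla\phi(x),x-x^*\rangle+\theta\sum_i\big(y_i+u_if(\xi_{i0},z_{i0})\big)(\xi_{i0}-\xi_{i0}^*)-\gamma\cdot\mathbf 1[\theta<1].$$
The first term is nonpositive because $x$ minimizes $\phi$ over $Q(1)$, which contains $x^*$. Each term of the sum is nonpositive by the optimality of $\xi_{i0}$. ∎

#### 2.2.3 Notes on Algorithm PR

Multiplying a primal regularizer by the dual weight of its row is the idea behind Sherman's area-convex regularizer [18]. A related regularizer, whose performance depends on the largest load, appears in [4]. The step in line 4 follows Garg and Könemann [8]. Paying for iterations with large loads out of a separate budget is the principle of width reduction [5]. The corrections to the guard below are a projection onto a half-space and a Winnow step [12].

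What makes the combination work is that one potential pays for both kinds of iteration. As a result, the number of damped iterations does not grow with $1/\delta$.

### 2.3 Quadratic calls: proof of Theorem 1(a)

Let $\beta\ge7\sqrt K$, and take
$$f(\xi,z)=\xi-z,\qquad h(z)=2-\|z\|_2^2,\qquad V=\|z'-z\|_2^2,\qquad\bar h=\Gamma=2 .$$
Then $\phi$ is a separable convex quadratic. Each $z_i$ is a Euclidean projection onto a simplex, and is found by sorting.

Condition (C1) follows from the strong concavity of $h$ and from $\|z'+z\|_2\le2$. Since $E=\|f\|_2^2$, condition (C2) follows from Young's inequality and $\theta\le1$. By Cauchy–Schwarz, $E\ge s^2/(K+1)\ge s^2/(2K)$. Hence $10\tau^2\le10\theta s^2/(49K)\le\theta E/2$, which is (C3).

The guard starts at $0$. To update it, let $i$ be a row with $a_i^Tx=\lambda(x)$, and put $v'=v+\theta(x-v)$. Let $v^+$ be the projection of $v'$ onto the half-space $\{w:a_i^Tw\le1\}$.

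Take $W(v)=\frac12\|v-x^*\|_2^2$, so that we may set $W_0=d/2$ by (3). The half-space contains $x^*$. Expanding $W(v')$ and using $\theta-\theta^2/2\ge\theta/2$, we get
$$W(v^+)\le W(v)+\theta\langle x-v,x-x^*\rangle-\tfrac\theta2\|x-v\|_2^2-\tfrac12\|v'-v^+\|_2^2 .$$
In a damped iteration, $\ell=\lambda(x)$ satisfies $\ell>\beta$ and $\theta\ell=\beta$. Recall that $\|a_i\|_2^2\le K$. There are two cases.

* If $a_i^Tv\le\ell/2$, then $\frac\theta2\|x-v\|_2^2\ge\theta\ell^2/(8K)\ge\beta^2/(8K)$.
* Otherwise $a_i^Tv'-1\ge\ell/2-1\ge\beta/4$, so $\frac12\|v'-v^+\|_2^2\ge\beta^2/(32K)$.

Thus (C4) holds with $\gamma=\beta^2/(32K)$.

By Corollary 5, the number of calls is $O(Kd/\beta^2+\beta\delta^{-1}\log2m)$. The choice $\beta=\max\{7\sqrt K,(Kd\delta/\ln2m)^{1/3}\}$ gives the first bound. With $\beta=7K$ no iteration is damped, because $\lambda(x)\le K$ on $Q(1)$. This gives the second bound. ∎

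### 2.4 Piecewise-quadratic calls: proof of Theorem 1(b)

Let $\kappa=1+\ln(K+1)$ and $\beta\ge600\kappa^2$. Take
$$f(\xi,z)=\tfrac14\min\{\xi/z-1,\ 1\},\qquad h(z)=1-\sum_jz_j\ln z_j,\qquad V=\sum_jz_j'\ln\frac{z_j'}{z_j},$$
with $\bar h=\kappa$ and $\Gamma=4\kappa$. Then $z_{ij}$ is positive and proportional to $\exp(G_{ij}/u_i)$.

The penalty $q(\xi,z)$ is quadratic for $\xi\le2z$ and linear beyond. Equivalently,
$$q(\xi,z)=\min\Big\{\frac{(\xi'-z)^2}{8z}+\frac{\xi''}4\ :\ \xi'+\xi''=\xi,\ \xi''\ge0\Big\}.$$
So each call becomes a separable convex quadratic program once these auxiliary variables are added.

**Condition (C1).** The first part holds with equality. For the second, consider $F(w)=-\sum_jw_j^2\ln w_j^2$ on the nonnegative part of the Euclidean unit ball. With $p_j=w_j^2$,
$$\|\nabla F\|_2^2=4\sum_jp_j(1+\ln p_j)^2 .$$
The terms with $p_j\ge(K+1)^{-2}$ contribute at most $4\ln^2(K+1)$ to the sum. Every other term is at most $2\sqrt{p_j}\le2/(K+1)$. Hence $\|\nabla F\|_2\le4\kappa$, and
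$$|h(z')-h(z)|\le4\kappa\|\sqrt{z'}-\sqrt z\|_2\le4\kappa\sqrt V .$$
The last step is the standard bound of the Hellinger distance by the relative entropy.

**Condition (C2).** Comparing term by term gives
$$E\ge4\sum_jz_jf_j^2.\tag{5}$$
By Gibbs' variational inequality and $|2\theta f_j|\le1$,
$$2\theta\langle f,z'\rangle-V\le\ln\sum_jz_je^{2\theta f_j}\le2\theta\langle f,z\rangle+4\theta^2\sum_jz_jf_j^2 .$$
Together with (5), this is (C2).

**Condition (C3).** Let $H(r)=r^2/2$ for $-1\le r\le1$, and $H(r)=r-\frac12$ for $r\ge1$. This function is convex, and $H(r)\le r\min\{r,1\}$. Jensen's inequality gives
$$E\ge\tfrac14\sum_jz_jH(\xi_j/z_j-1)\ge\tfrac14H(s)\ge\tfrac18\min\{s^2,|s|\}.$$
Since $|\tau|\le1$, we have $\tau^2\le\theta\min\{s^2,|s|\}/\beta\le8\theta E/\beta$. As $\bar h+2\Gamma^2\le33\kappa^2$, condition (C3) follows.

**Condition (C4).** The guard starts at $\mathbf 1/n$. To update it, let $i$ be a row with $a_i^Tx=\lambda(x)$, and put $v_j'=v_je^{\theta f(x_j,v_j)}$. If $a_i^Tv'\ge4$, set $v_j^+=v_j'e^{-a_{ij}}$. Otherwise set $v^+=v'$. Take
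$$W(v)=\sum_j\big(x_j^*\ln(x_j^*/v_j)-x_j^*+v_j\big)\ge0 .$$
By (3), we may set $W_0=d\ln n+1$.

Let $E_0=\langle f(x,v),x-v\rangle$. Using $e^r-1\le r+r^2$ for $|r|\le1$, and the analogue of (5), we obtain
$$W(v')\le W(v)+\theta\langle f(x,v),x-x^*\rangle-\tfrac34\theta E_0 .$$
If $a_i^Tv'\ge4$, then the inequality $1-e^{-r}\ge r/2$ on $[0,1]$ gives
$$W(v^+)-W(v')\le-\tfrac12a_i^Tv'+a_i^Tx^*\le-\tfrac14a_i^Tv' .$$
In a damped iteration, again write $\ell=\lambda(x)$, so that $\ell>\beta$ and $\theta\ell=\beta$.

* If $a_i^Tv\le\ell/4$, then $E_0\ge\frac14\sum_j(x_j-2v_j)^+\ge\frac14(\ell-2a_i^Tv)\ge\ell/8$. Hence $\frac34\theta E_0\ge\beta/32$.
* Otherwise $a_i^Tv'\ge e^{-1/4}\ell/4\ge\beta/8\ge4$, so the second update lowers $W$ by at least $\beta/32$.

Thus (C4) holds with $\gamma=\beta/32$.

Now $B=O(d\log2N)$, and Corollary 5 bounds the number of calls by $O\big((d/\beta+\beta/\delta)\log2N\big)$. Choose $\beta=\max\{600\kappa^2,\sqrt{d\delta}\}$. ∎

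## 3 Lower bounds

In this section an algorithm is deterministic, knows $A$, and may compute without limit between calls. It learns about $Q$ only through calls, each of which may return any minimizer. It must output an $\epsilon$-optimal point of $Q$.

All our instances have a 0/1 matrix with disjoint rows, so $d=m$, and a polytope $Q\subseteq[0,1]^n$. One extra row contains a single variable, fixed at $1$. Then $Q(\lambda)=Q$ for $\lambda\ge1$, and $Q(\lambda)$ is empty otherwise. We suppress this row below and treat every call as a minimization over $Q$.

We use resisting oracles in the sense of [15]. While answering $T$ calls, we build polytopes $Q'\subseteq Q$ with three properties:

1. Every answer is valid for both $Q'$ and $Q$.
2. Some $x^*\in Q$ has $\lambda(x^*)\le1$.
3. Every point of $Q'$ has $\lambda(x)>1+\epsilon$.

An algorithm making at most $T$ calls then gives the same output on both sets. That output must lie in $Q'$, so it is not $\epsilon$-optimal for $Q$.

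In both constructions, call $t$ reveals one new vertex $v_t$, which overloads a single row. This overload can be removed only by moving along a direction $w_t$ that is spread over other rows. We choose $w_t$ so that the current objective does not reward that move.

### 3.1 Fixed accuracy

**Theorem 6.** *Let $\epsilon\le1$. On instances with at most $m$ rows and at most $K$ non-zeros per row, a deterministic algorithm needs, in the worst case,*

*(a) $\Omega(\min\{m,(Km)^{1/3},K\})$ calls, if its calls are quadratic;*

*(b) $\Omega(\min\{\sqrt m,K\})$ calls, if it may use any differentiable separable convex objective.*

*Proof.* Let $1\le T\le K/6$. Put $\omega=K/(6T)$ in case (a) and $\omega=1$ in case (b), and let $r=\lceil6T/\omega\rceil$. We use $T(r+4)$ rows of $K$ variables each. This is at most $36T^3/K+5T$ rows in case (a), and $6T^2+4T$ rows in case (b). It therefore suffices to resist $T$ calls.

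Let $\sigma_i$ equal $3T/K$ on the variables of row $i$ and $0$ elsewhere. We will construct points $v_1,\dots,v_T$ and $x^*$. The set $Q'$ consists of the points of the unit cube that dominate a point of $\mathrm{conv}\{v_1,\dots,v_T\}$. The set $Q$ is defined in the same way with $x^*$ added to the hull.

Minimizing $\phi$ over such a set is equivalent to minimizing $\bar\phi(x)=\min\{\phi(x'):x\le x'\le\mathbf 1\}$ over the hull itself, so we work with $\bar\phi$. It is separable and convex, with continuous partial derivatives $\psi_j=\max\{\phi_j',0\}$. For $\mu\in[0,1]$,
$$\psi_j(\mu/2)\ge\omega\big(\psi_j(3T\mu/K)-\psi_j(0)\big).\tag{6}$$
In case (b), this holds because $\psi_j$ is nonnegative and nondecreasing. In case (a), it holds because $\psi_j$ is also convex.

**Answering call $t$.** Start with $p_0=0$ and all rows unused. The points $p_{t-1},v_1,\dots,v_{t-1}$ vanish on the unused rows. For an unused row $i$, let
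$$\pi_i(\mu)=\langle\nabla\bar\phi(\mu\sigma_i),\sigma_i\rangle .$$
Let $I$ consist of the $r+1$ unused rows with the smallest $\pi_i(0)$, and mark them used. Put
$$\bar\pi=\max_{i\in I}\pi_i(0),\qquad\nu(\mu)=\min_{i\in I}\pi_i(\mu)-\bar\pi .$$
For $\mu\in[0,1]$, define
$$R(\mu)=\bar\pi\mu+\min\Big\{\bar\phi\Big(\mu p_{t-1}+\sum_{s<t}\mu_sv_s\Big):\ \mu_s\ge0,\ \sum_{s<t}\mu_s=1-\mu\Big\}.$$
Set $R=+\infty$ outside $[0,1]$ and wherever the minimum is over an empty set. Then $R$ is closed and convex.

Let $\mu_0$ minimize $R(\mu)+2\int_0^\mu\nu$, and write $\nu_0=\nu(\mu_0)$. Thus $-2\nu_0\in\partial R(\mu_0)$. Let $i_t\in I$ attain the minimum that defines $\nu_0$.

Every other row $i\in I$ has $\pi_i(\mu_0)-\pi_i(0)\ge\max\{\nu_0,0\}$. By averaging, it contains a variable $j$ with
$$\psi_j(3T\mu_0/K)-\psi_j(0)\ge\max\{\nu_0,0\}/(3T).$$
Let $w_t$ be the indicator vector of these $r$ variables, and set
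$$v_t=p_{t-1}+\tfrac12w_t+\sigma_{i_t},\qquad p_t=p_{t-1}+w_t .$$
Let $x_t$ minimize $\bar\phi$ over $\mathrm{conv}\{v_1,\dots,v_t\}$. We answer with a point $x'\ge x_t$ of the cube such that $\phi(x')=\bar\phi(x_t)$.

After the last call, $3T$ rows are unused. Let $x^*$ be $p_T$ plus the average of $\sigma_i$ over these rows.

**Validity of the answers.** Define the nondecreasing functions
$$F_\sigma(\mu)=\pi_{i_t}(\mu)-\bar\pi,\qquad F_w(\mu)=\tfrac12\sum_{j\in\operatorname{supp}w_t}\psi_j(\mu/2).$$
By (6) and $r\omega\ge6T$, we have $F_\sigma(\mu_0)=\nu_0\le F_w(\mu_0)$.

Let $\hat\mu$ be the weight of $v_t$ in $x_t$. By separability, $\hat\mu$ minimizes $R(\mu)+\int_0^\mu(F_\sigma+F_w)$. Hence $-(F_\sigma+F_w)(\hat\mu)\in\partial R(\hat\mu)$. Since $\partial R$ is monotone:

* if $\hat\mu>\mu_0$, then $(F_\sigma+F_w)(\hat\mu)\le2\nu_0\le2F_w(\hat\mu)$;
* if $\hat\mu<\mu_0$, then $(F_\sigma+F_w)(\hat\mu)\ge2\nu_0\ge2F_\sigma(\hat\mu)$.

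In both cases, and also when $\hat\mu=\mu_0$, we conclude that $F_\sigma(\hat\mu)\le F_w(\hat\mu)$.

Let $g=\nabla\bar\phi(x_t)\ge0$, and let $v$ be a later vertex or $x^*$. Then $v$ dominates $p_t$ plus a convex combination of vectors $\sigma_i$ whose rows are still unused after call $t$. Each of these has $\langle g,\sigma_i\rangle=\pi_i(0)\ge\bar\pi$. Consequently
$$\langle g,v-v_t\rangle\ge F_w(\hat\mu)-F_\sigma(\hat\mu)\ge0 .$$
Also $\langle g,v_s-x_t\rangle\ge0$ for $s\le t$, by the choice of $x_t$. So $x_t$ minimizes $\bar\phi$ over both final hulls.

**The gap.** Every load of $x^*$ is at most $1$. A convex combination of $v_1,\dots,v_T$ gives weight at least $1/T$ to some $v_t$, and so has load at least $3$ on row $i_t$. ∎

### 3.2 Dependence on the accuracy

**Theorem 7.** *Let $\epsilon\le1$ and $K\ge2$. On instances with at most $m$ rows and at most $K$ non-zeros per row, a deterministic algorithm needs $\Omega(\min\{m,\sqrt{m/\epsilon},K/\epsilon\})$ quadratic calls in the worst case. On instances with $Kd\le M$, it needs $\Omega(\min\{M,M^{1/3}\epsilon^{-2/3}\})$.*

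To gain the factor $1/\epsilon$, we keep every row at load $1$ apart from the overloads. The directions $w_t$ must then decrease some variables, so we make them orthogonal to all earlier gradients. Two lemmas, proved in Appendix A.2, show that small corrections achieve this.

**Lemma 8.** *Let $r,s$ be positive integers, let $|J|\ge2rs$, and let $H\subseteq\mathbf R^J$ be a subspace of codimension at most $r$. There is a set $C\subseteq J$ of size $2rs$ with the following property. For every $e$ supported outside $C$, some $c$ supported on $C$ satisfies*
$$e+c\in H,\qquad\|c\|_\infty\le\|e\|_1/s,\qquad\|c\|_2^2\le\|e\|_1^2/s.\tag{7}$$

A *$(b,s)$-walk* starts at $b\mathbf 1$. Each step adds to the current point $p$ a *jump* $e\ge0$ and a *correction* $c$, with disjoint supports. A coordinate is *live* if it has never jumped and lies within $b/2$ of $b$. Each step must satisfy three requirements:

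* it changes only live coordinates;
* $\|e\|_1\le bs/2$, and $c$ obeys the two norm bounds in (7);
* $e+c$ is orthogonal to $p-b\mathbf 1$.

**Lemma 9.** *During $T$ steps of a $(b,s)$-walk, every coordinate, less its jump if it has had one, stays in $[0,2b]$. At most $3sT$ coordinates cease to be live without jumping.*

*Proof of Theorem 7.* Given $T\ge1$, let $k=\lceil2^{13}\epsilon T\rceil$. We use $128kT$ rows, each with $k$ *ordinary* variables and one *balancing* variable. We maintain two walks.

* A $(b,4k^2)$-walk $p_t$ on the ordinary variables, with $b=1/(4k)$. The balancing variables are always set so that $Ap_t=\mathbf 1$.
* A $(2/k,k)$-walk $y_t$ on the rows. It will certify that every point of $Q'$ overloads some row.

Suppose that call $t$ has objective $\phi$, with diagonal Hessian $D$. For $s<t$, let $g_s$ be the gradient of the $s$-th objective at the $s$-th answer. Let $\mathcal G$ consist of the $2t-1$ vectors
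$$g_1,\dots,g_{t-1},\quad\nabla\phi(v_1),\dots,\nabla\phi(v_{t-1}),\quad\nabla\phi(p_{t-1}).$$
We apply Lemma 8 three times, always with $r=2T$. In each call, $k$ variables and one row will jump.

**Step 1: available variables.** By Lemma 9, at most $T+3kT$ rows are not live. Apply Lemma 8 to the live rows, with $s=k$, imposing orthogonality to $\mathbf 1$, $y_{t-1}$ and $A\sigma_1,\dots,A\sigma_{t-1}$. (The vectors $\sigma_s$ are defined in Step 3.) This gives a set $C_y$ of $4kT$ rows.

Call a row *available* if it is live, lies outside $C_y$, and contains no variable that has jumped. At most $9kT$ rows are unavailable. By Lemma 9, the available rows contain at least $(128-9-12)k^2T$ live ordinary variables.

Split these variables at a median $\bar D$ of their entries $D_{jj}$. This gives disjoint sets $J^-$ and $J^+$, each of size at least $53k^2T$, with $D_{jj}\le\bar D$ on $J^-$ and $D_{jj}\ge\bar D$ on $J^+$.

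**Step 2: the direction $w_t$.** Apply Lemma 8 to $J^+$ with $s=4k^2$. We impose orthogonality to $p_{t-1}-b\mathbf 1$ on the ordinary variables. We also require that the direction, extended to the balancing variables so as to preserve all loads, be orthogonal to $\mathcal G$. These are $2t$ linear conditions.

At least $37k^2T$ variables remain outside the correction set. Choose $k$ of them in distinct rows, let each jump by $1/2$, and add the correction. Let $w_t$ be the extended direction, and set $p_t=p_{t-1}+w_t$. Then
$$w_t^TDw_t\ge\bar Dk/4.\tag{8}$$

**Step 3: the overload $\sigma_t$.** Apply Lemma 8 to $J^-$ with $s=4k^2$, imposing orthogonality to $\mathcal G$ and to $A^Ty_{t-1}$. Again at least $37k^2T$ variables remain outside the correction set. Some row $i_t$ contains at least $k/4$ of them.

Spread a mass of $k/16$ evenly over these variables to form $e$, whose entries are at most $1/4$. Let $\sigma_t=e+c$ be the corrected vector, with zeros on the balancing variables. By (7), $\|c\|_\infty\le1/(64k)$ and $\|c\|_2^2\le2^{-10}$. Since $\|e\|_2^2\le k/64$, we get
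$$\sigma_t^TD\sigma_t\le\bar Dk/16,\qquad(A\sigma_t)_{i_t}\ge\frac k{16}-\frac1{64}\ge\frac{3k}{64}.\tag{9}$$

**Step 4: the answer.** Obtain $y_t$ from $y_{t-1}$ by a jump of $1$ at row $i_t$, corrected on $C_y$. Set
$$v_t=p_{t-1}+\tfrac12w_t+\sigma_t .$$
Answer with a minimizer $x_t=\sum_{s\le t}\mu_sv_s$ of $\phi$ over $\mathrm{conv}\{v_1,\dots,v_t\}$.

At the end, let $Q'=\mathrm{conv}\{v_1,\dots,v_T\}$, $x^*=p_T$, and $Q=\mathrm{conv}(Q'\cup\{x^*\})$.

**The points lie in the cube.** At most one variable in each row ever jumps. By Lemma 9, the ordinary variables of a row of $p_t$ are nonnegative and sum to at most $2bk+\frac12=1$. Hence $p_t\in[0,1]^n$.

Off the support of $\sigma_t$, the point $v_t$ is the midpoint of $p_{t-1}$ and $p_t$. On that support, a value in $[b/2,3b/2]$ changes by an amount in $[-b/2,1/4]$. So $v_t\in[0,1]^n$ as well.

**Validity of the answers.** Since $\nabla\phi$ is affine, $g_t=\nabla\phi(x_t)$ equals $\mu_tD(\frac12w_t+\sigma_t)$ plus a combination of vectors in $\mathcal G$. By (8) and (9),
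$$\langle g_t,p_t-v_t\rangle=\langle g_t,\tfrac12w_t-\sigma_t\rangle=\mu_t\big(\tfrac14w_t^TDw_t-\sigma_t^TD\sigma_t\big)\ge0 .$$
By the choice of $x_t$, we have $\langle g_t,v_s-x_t\rangle\ge0$ for $s\le t$. Hence $\langle g_t,p_t-x_t\rangle\ge0$. Every later vertex, and $x^*$, differs from $p_t$ by a vector orthogonal to $g_t$. So $x_t$ is a minimizer over both $Q'$ and $Q$.

**The gap.** We have $\lambda(x^*)=1$. The vector $y_T$ is nonnegative, and $\mathbf 1^Ty_T=\mathbf 1^Ty_0=256T$.

The vector $A\sigma_t$ is orthogonal to $y_{t-1}$ and to all steps of $y$ after step $t$. It also vanishes on the set $C_y$ of step $t$. Therefore $\langle y_T,A\sigma_t\rangle=(A\sigma_t)_{i_t}\ge3k/64$. Since $Av_t=\mathbf 1+A\sigma_t$, every $x\in Q'$ satisfies
$$\lambda(x)\ge\frac{\langle y_T,Ax\rangle}{256T}\ge1+\frac{3k}{2^{14}T}>1+\epsilon .$$

**Size of the instance.** There are $O(T+\epsilon T^2)$ rows, each with at most $\lceil2^{13}\epsilon T\rceil+1$ non-zeros. The product of these two numbers is $O(T+\epsilon^2T^3)$. Both claims follow by taking $T$ to be a sufficiently small constant multiple of the stated minimum, rounded down. If this gives $T=0$, the claim is trivial, since at least one call is needed. ∎

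## A Appendix

### A.1 Proof of Lemma 2

Scale so that $\lambda=1$. If $Q(1)$ is empty, then $\lambda^*>1$. Otherwise let $Y=\mathrm{conv}\{a_1,\dots,a_m\}$, which has dimension at most $d$, and measure volume in its affine hull. If $Y$ is a point, one call suffices.

Start with $Y_1=Y$. At step $t$, let $c_t$ be the centroid of $Y_t$, and let $x_t$ minimize $c_t^Tx$ over $Q(1)$. If $c_t^Tx_t>1$, then $\lambda^*>1$. Otherwise set
$$Y_{t+1}=\{c\in Y_t:c^Tx_t>1\}.$$
Grünbaum's theorem [10] states that a closed half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. So each step multiplies the volume by at most $1-1/e$. We stop when the volume is below $(\delta/2)^d\operatorname{vol}Y$, which takes $O(d\log(2/\delta))$ steps.

Suppose that no convex combination of the points $x_t$ has $\lambda(x)\le1+\delta$. By the minimax theorem, some $c^*\in Y$ has $\langle c^*,x_t\rangle>1+\delta$ for every $t$. All the vectors involved are nonnegative, so the set $(c^*+\delta Y)/(1+\delta)\subseteq Y$ survives every cut. Its volume is at least $(\delta/2)^d\operatorname{vol}Y$, a contradiction. Hence the best convex combination of the $x_t$ can be returned. ∎

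### A.2 Proofs of Lemmas 8 and 9

*Proof of Lemma 8.* Write $H=\{e:\sum_je_j\alpha_j=0\}$ with $\alpha_j\in\mathbf R^r$. We first find a set $C_1$ of $2r$ indices such that every other $\alpha_j$ is a combination of $\{\alpha_l:l\in C_1\}$ whose coefficient vector has Euclidean norm at most $1$. Such a set is a volumetric spanner, and the exchange argument below is the one in [1].

Work in the span of the $\alpha_j$, which we may assume is nonzero. Choose $C_1$ of size $2r$ to maximize $\det P$, where $P=\sum_{l\in C_1}\alpha_l\alpha_l^T$. The maximum is positive.

Fix $j\notin C_1$, and let $P'=P+\alpha_j\alpha_j^T$. The $2r+1$ numbers $\alpha_l^TP'^{-1}\alpha_l$, for $l\in C_1\cup\{j\}$, sum to at most $r$. One of them is therefore at most $1/2$. Deleting that index leaves a determinant of at least
$$\tfrac12\det P'=\tfrac12(1+\alpha_j^TP^{-1}\alpha_j)\det P .$$
By maximality, $\alpha_j^TP^{-1}\alpha_j\le1$. The coefficients $\alpha_l^TP^{-1}\alpha_j$ represent $\alpha_j$, and their squares sum to $\alpha_j^TP^{-1}\alpha_j$. This proves the claim about $C_1$.

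Repeat the construction on the remaining indices to get disjoint sets $C_1,\dots,C_s$, and let $C$ be their union. If $e$ is supported outside $C$, then each $C_l$ supports a vector $c^l$ with $e+c^l\in H$ and $\|c^l\|_2\le\|e\|_1$. The average of $c^1,\dots,c^s$ satisfies (7). ∎

*Proof of Lemma 9.* Only live coordinates move, and $\|c\|_\infty\le b/2$. This gives the first claim.

For the second, consider the sum of $(p_j-b)^2$ over the coordinates that have never jumped. One step increases it by at most
$$2\langle c,p-b\mathbf 1\rangle+\|c\|_2^2=-2\langle e,p-b\mathbf 1\rangle+\|c\|_2^2\le b\|e\|_1+\|e\|_1^2/s\le\tfrac34b^2s .$$
A coordinate that has never jumped and is not live contributes more than $b^2/4$ to the sum. After $T$ steps there are therefore at most $3sT$ such coordinates. ∎
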